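# Locally Private k-Means Clustering with Many Points per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive error of locally private $k$-means grows like $\sqrt n$, where $n$ is both the number of users and the number of points. We ask which of the two it really counts. Suppose that each of $n$ users holds $m$ points from a common population, and that privacy must protect all $m$ points at once. We give a polynomial-time, constant-round algorithm with $O(1)$ multiplicative error and additive error $\tilde O\big(k^{a}(k\sqrt{nd}/\varepsilon+k^2d/\varepsilon^2)\big)$, for an arbitrarily small constant $a>0$. The database is $m$ times larger, yet the total error does not grow beyond logarithmic factors. For large $n$, these $n$ users are therefore worth $nm^2$ users with one point each.

This gain requires interaction. For every $r$, we determine the optimal additive error of $r$-round protocols up to a factor of $\tilde O(k^a)$. Each additional round takes a square root of the remaining loss, and about $\log\log k$ rounds can be necessary to remove it. All results also hold for $k$-median.

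**Keywords:** Differential privacy, local model, user-level privacy, clustering, round complexity.

## 1. Introduction

In the Euclidean $k$-means problem we look for $k$ centers that minimize the sum of squared distances from the input points to the centers. Under *local differential privacy* (LDP) the points stay with the users, who send only randomized messages to an untrusted server. Stemmer (2021) showed that for $n$ points in the unit ball one can find centers of cost $O(1)\cdot\mathrm{OPT}+\tilde O(k\sqrt d\,n^{1/2+a})$, and that an additive error of $\Omega(\sqrt n)$ is unavoidable. Chang et al. (2021), Chaturvedi et al. (2022) and Dupré la Tour et al. (2024) replaced the factor $n^a$ by powers of $k$.

In all of these works every user holds one point. A person usually contributes many, such as the places she visits or the embeddings of her queries. This raises the following question.

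> *Does the additive error grow with the number of points, or only with the number of people?*

We use the standard model of *user-level* LDP. Each of $n$ users holds $m$ independent samples from an arbitrary population, so there are $N=nm$ points. Privacy must hold against a worst-case change of a user's entire input. Some sampling assumption is needed: if every user holds $m$ copies of one point, then all costs and errors are simply multiplied by $m$.

The natural guess is that the error grows like $\sqrt N$. For histograms (Acharya et al., 2023a), and for bounded means and stochastic optimization (Zhao et al., 2024), $n$ users with $m$ samples behave like $nm$ users with one sample. We show that for clustering this guess is right for one-round protocols when $m\le k$. With a few rounds of interaction, the error grows only like $\sqrt n$.

| Reference | Points per user | Rounds | Multiplicative error | Additive error |
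|---|---|---|---|---|
| Stemmer (2021) | $1$ | $O(1)$ | $O(1)$ | $\tilde O(k\sqrt d\,N^{1/2+a})$ |
| Chang et al. (2021) | $1$ | $1$ | $O(1)$ | $\tilde O(k^{O(1)}\sqrt{Nd})$ |
| Chaturvedi et al. (2022) | $1$ | $4$ | $O(1)$ | $\tilde O(k^{1+a}\sqrt{Nd})$ |
| This work | $m$ | $O(1)$ | $O(1)$ | $\tilde O(k^{1+a}\sqrt{Nd/m})$ |
| This work | $m$ | any | any | $\Omega(k\sqrt{Nd/m})$ |
| This work | $m\le k$ | $1$ | any | $\Omega(k\sqrt{Nd})$ |

*Table 1: Locally private $k$-means on $N$ points in the unit ball, for constant $\varepsilon$ and $n=N/m\ge\tilde\Omega(k^2d)$. The $O(1)$ terms may depend on the constant $a>0$. The lower bounds assume $d\ge 64\ln k$.*

### 1.1 Existing Techniques

Two features of Stemmer's work suggest that clustering differs from estimating a histogram.

First, his algorithm never needs precise counts. It keeps only candidate centers whose weight is well above the noise, and it suffices to know these weights up to a constant *factor*.

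Second, his lower bound comes from deciding whether a small cluster is present or absent. A user with $m$ samples estimates a frequency only $\sqrt m$ times better than a user with one sample, but she is $m$ times more likely to see a rare cluster.

If constant-factor weights suffice, and noticing rare clusters is the only obstacle, then the error per point could shrink by a factor of $m$.

### 1.2 Our Contributions

For now, think of the clusters as $k$ cells of a public partition of the space.

**First Attempt.** Ask every user to report a rare cell that she has seen. This fails because she does not know which of her cells are rare. She may hold $\min\{m,k\}$ different cells, one point in each, and she must spread one private message over all of them. We prove that no one-round protocol avoids this loss.

**Resolution.** After each round the server *mutes* the cells it has already found, and users ignore their points in muted cells. Suppose that $H\ge n$ points are still unmuted. Their counts can be estimated with error about $\sqrt H/\varepsilon$, so after one more round about $k\sqrt H/\varepsilon$ points remain. Only the last round has to locate the cells in $\mathbb R^d$, which costs a factor of $\sqrt d$. This leads to the quantities

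$$H_0=n\min\{m,k\},\qquad H_i=\frac k\varepsilon\sqrt{H_{i-1}}=\frac{k^2}{\varepsilon^2}\Big(\frac{\varepsilon^2H_0}{k^2}\Big)^{2^{-i}},$$

$$\Gamma_\infty=\frac{k\sqrt{nd}}{\varepsilon}+\frac{k^2d}{\varepsilon^2},\qquad \Gamma_r=\Gamma_\infty+\sqrt d\,H_r .$$

**Theorem 1.1 (informal; see Theorem 4.5).** *If $n\ge\tilde\Omega(k^{1+a}d/\varepsilon^2)$, then an $r$-round, polynomial-time, user-level $\varepsilon$-LDP algorithm achieves multiplicative error $O_a(1)$ and additive error $\tilde O(k^a\,\Gamma_r)$.*

**Theorem 1.2 (informal; see Theorems 5.3 and 5.4).** *Let $d\ge64\ln k$. Whatever its multiplicative error, a user-level $\varepsilon$-LDP protocol has additive error $\Omega(\min\{N,\Gamma_\infty\})$. If it has $r$ rounds, its error is $\Omega(\min\{N,\Gamma_r\}/r^6)$. If $n\ll kd/\varepsilon^2$, its error is $\Omega(N)$ for every $m$.*

For example, let $\varepsilon=1$, $n=k^2$, $m=k$ and $d=\lceil64\ln k\rceil$. Up to a factor of $\tilde O(k^a)$, the optimal error with $r$ rounds is $k^{2+2^{-r}}$. Reaching $\tilde O(\Gamma_\infty)$ takes at least $(1-o(1))\log_2\log_2k$ rounds. The lower bounds allow every user to speak in every round, whereas in our algorithm each user speaks once.

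We do not close the gap of $k^a$, which also appears in the bound of Chaturvedi et al. (2022). Our lower bounds are for pure privacy.

### 1.3 Related Work

Zhao et al. (2024) found a term involving $nm^2$ in the rate of heavy-tailed mean estimation. This is the closest precedent we know for the quadratic gain.

Several of our tools come from earlier work.

- Reporting one's first sample in an assigned block of the domain is used by Acharya et al. (2023a), following Acharya et al. (2021). The latter also use Poissonization for lower bounds.
- Muting is the *deny list* that Chadha et al. (2023) evaluated empirically for heavy hitters.
- Aiger et al. (2014) showed that a small ball meets few cells of a randomly shifted grid.
- Our information bounds build on Duchi et al. (2013), Joseph et al. (2019) and Acharya et al. (2023b).
- Exponents of the form $2^{-r}$, and round-by-round changes of measure, are familiar from batched bandits (Perchet et al., 2016; Gao et al., 2019).

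## 2. Preliminaries

Throughout, $k\ge2$, $0<\varepsilon\le1$, and $\mathcal B$ is the unit ball of $\mathbb R^d$. We fix $p=2$ for $k$-means or $p=1$ for $k$-median. For a distribution $P$ on $\mathcal B$, called the *population*, let

$$\mathrm{cost}_P(C)=N\cdot \mathbb E_{x\sim P}\big[\mathrm{dist}(x,C)^p\big],\qquad \mathrm{OPT}_P(k)=\min_{|C|\le k}\mathrm{cost}_P(C).$$

The factor $N$ puts costs on the scale of the whole database. Remark 4.6 passes from $P$ to the sampled database itself. The notation $\tilde O$ hides powers of $\log(Nkd)$.

The quantity $(k^2/\varepsilon^2)^{1-2^{-r}}n^{2^{-r}}$ is a weighted geometric mean of $k\sqrt n/\varepsilon$ and $k^2/\varepsilon^2$. Hence, for $r\ge1$,

$$\sqrt d\,H_r\le k^{2^{-r}}\,\Gamma_\infty. \tag{1}$$

### 2.1 User-Level Local Differential Privacy

A protocol starts by drawing public coins. In each round, each user may broadcast a message that depends on her input, her private coins, and the transcript of the earlier rounds. The transcript includes the public coins, and the output is a function of the transcript. Messages and coins are finite strings.

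**Definition 2.1 (Dwork et al., 2006; Kasiviswanathan et al., 2011).** A protocol is *user-level $\varepsilon$-LDP* if the following holds for every user and every adversary controlling all other parties. Replacing the user's $m$ points by any other $m$ points changes the probability of every event about the adversary's view by a factor of at most $e^\varepsilon$.

### 2.2 Histograms

**Theorem 2.2 (Bassily and Smith, 2015; Bassily et al., 2017).** *Suppose that each of $n$ users holds one independent sample from a distribution $\psi$ on a finite set $U$. There is a one-round $\varepsilon$-LDP protocol, running in time $\mathrm{poly}(n,\log(|U|/\beta))$, that outputs a list of items with estimates $\hat\psi$, where $\hat\psi=0$ off the list. With probability at least $1-\beta$,*

$$\max_{z\in U}|\hat\psi(z)-\psi(z)|=O\Big(\frac{\log(n|U|/\beta)}{\varepsilon\sqrt n}\Big).$$

The cited results concern empirical frequencies. The form above follows by Hoeffding's inequality.

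## 3. Cells with Constant-Factor Weights

Users first round each coordinate toward zero to a multiple of $1/(Nd)$. This changes the cost of every $C\subseteq\mathcal B$ by at most $4$. So, for the upper bound, we assume that $P$ is supported on the set $\mathcal X\subseteq\mathcal B$ of such grid points.

Our main tool takes a public map from $\mathcal X$ to a finite set $U$ of *cells*. Write $\mu(z)$ for the $P$-mass of the cell $z$. Call $y\in\mathbb R^d$ an *anchor* for $z$ if, for $x\sim P$ conditioned on lying in $z$, every coordinate $l$ satisfies $\Pr[x_l\le y_l]\ge1/3$ and $\Pr[x_l\ge y_l]\ge1/3$. Let $\Gamma_r(K)$ denote $\Gamma_r$ with $K$ in place of $k$.

**Theorem 3.1 (Algorithm `HeavyCells`).** *Let $L=r+\lceil\log_2(Nd|U|/\beta)\rceil$. `HeavyCells` is an $r$-round user-level $\varepsilon$-LDP protocol in which each user speaks at most once. Apart from evaluating the map, it runs in time $\mathrm{poly}(N,d,L)$. It outputs a list of cells $z$ with weights $\hat\mu(z)$ and points $y_z$, where $\hat\mu=0$ off the list.*

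*Suppose that some set of at most $K$ cells has mass at least $1-t$, and that $n\ge Kd\cdot\mathrm{poly}(L)/\varepsilon^2$. Then, with probability at least $1-\beta$:*

1. *$\hat\mu(z)\le\mu(z)$ for every cell $z$.*
2. *$y_z$ is an anchor for every listed cell $z$.*
3. *The cells with $\hat\mu(z)<\mu(z)/4$ have total mass at most $O(t)+\mathrm{poly}(L)\cdot\Gamma_r(K)/N$.*

The algorithm and its analysis appear in the appendix.

## 4. Algorithm `PooledCenters`

We run `HeavyCells` at every distance scale. Since we want the exact round complexity, we cannot spend another round on weighing candidate centers. Instead, the server fits one distribution to the outputs of all scales.

Let $J=\lceil\log_2N\rceil$ and $R_j=2^{-j}$ for $0\le j\le J$. Suppose that scale $j$ has produced weights $\hat\mu_j(z)$ and points $y_{j,z}$. Let $B$ be a finitely supported distribution on $\mathcal B$. A *flow at scale $j$* sends amounts $F(x,z)\ge0$ from points $x$ to listed cells $z$, subject to three rules:

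- $F(x,z)=0$ unless $\|x-y_{j,z}\|\le40R_j$;
- each point $x$ sends at most $B(x)$;
- each cell $z$ receives an amount $F(z)\le4\hat\mu_j(z)$.

Define

$$\mathrm{def}_j(B)=\min_F\Big[1-\sum_zF(z)+\sum_z\big(\hat\mu_j(z)-F(z)\big)_+\Big],\qquad \Phi(B)=N\sum_{j=0}^JR_j^p\,\mathrm{def}_j(B).$$

So the *defect* $\mathrm{def}_j(B)$ counts the mass of $B$ that is not sent and the cell weight that is not filled.

> **Algorithm `PooledCenters`**
>
> 1. **Defining the cells.** Draw a $d'\times d$ matrix $G$ with independent uniform entries $\pm1/\sqrt{d'}$, where $d'=\lceil c_0\ln k\rceil$ for a large constant $c_0$. For each $j$, tile $\mathbb R^{d'}$ by a uniformly shifted grid of cubes of diameter $R_j$. The scale-$j$ cell of $x$ is the cube containing $Gx$.
> 2. **Weighing and locating the cells.** In parallel for all $j$, run `HeavyCells` on its own $\lfloor n/(J+1)\rfloor$ users, with $\beta=\frac1{100(J+1)}$. Project the points $y_{j,z}$ onto $\mathcal B$. Let $Y$ consist of these points and the origin.
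> 3. **Pooling the scales.** Find a distribution $\hat B$ on $Y$ that minimizes $\Phi$.
> 4. **Output.** Run a non-private polynomial-time $O(1)$-approximation on $\hat B$ (e.g., Ahmadian et al., 2017), and project its $k$ centers onto $\mathcal B$.

Step 3 is a linear program in $\hat B$ and the flows. Since $\|Gx\|\le\sqrt d$ on $\mathcal B$, the relevant cubes form a set $U$ with $\log|U|=O(d'\log(Ndd'))$. By (1) we may assume $r\le2+\log_2\log_2k$, so $L$ is polylogarithmic.

Fix $a\in(0,1]$ and optimal centers $C^*\subseteq\mathcal B$, and let $c(x)$ be the center nearest to $x$. Define $\theta\le1$ by $3\theta^{2/3}d'=\frac a2\ln k$, so that $\theta=\Theta(a^{3/2})$. Let $K=\lceil100(J+1)k^{1+a/2}\rceil$.

> **Event `GEOMETRY` (over Step 1):**
>
> 1. $\|c-c'\|\le2\|Gc-Gc'\|$ for all $c,c'\in C^*$.
> 2. $N\cdot\mathbb E_{x\sim P}\|G(x-c(x))\|^p\le100\,\mathrm{OPT}_P(k)$.
> 3. For every $j$, at most $K$ cubes of scale $j$ are within distance $\theta R_j$ of $GC^*$.

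**Claim 4.1.** *Event `GEOMETRY` has probability at least $0.97$.*

*Proof.* For a fixed vector $v$ we have $\Pr[\|Gv\|<\|v\|/2]\le e^{-\Omega(d')}$ (Achlioptas, 2003). So Item 1 fails with probability at most $0.01$. The same holds for Item 2 by Markov's inequality, as $\mathbb E\|Gv\|^p\le\|v\|^p$.

For Item 3, rescale the cubes to have side $1$. For any $s>0$, the number of cubes $Q$ within distance $\theta\sqrt{d'}$ of a point $v$ is at most $\sum_Q e^{s(\theta^2d'-\mathrm{dist}(v,Q)^2)}$. This sum factors over the coordinates. Its expectation over the shift is

$$e^{s\theta^2d'}\Big(\int_{\mathbb R} e^{-s\,\mathrm{dist}(\xi,[0,1])^2}d\xi\Big)^{d'}=e^{s\theta^2d'}\big(1+\sqrt{\pi/s}\big)^{d'}.$$

For $s=\theta^{-4/3}$ this is at most $e^{3\theta^{2/3}d'}=k^{a/2}$. Sum over the $k$ centers, apply Markov's inequality, and take a union bound over $j$. ∎

Call $x$ *close at scale $j$* if both $\|x-c(x)\|$ and $\|G(x-c(x))\|$ are at most $\theta R_j$. Let $t_j$ be the mass of the points that are not close. For every $s\ge0$,

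$$\sum_jR_j^p\,\mathbb 1[s>R_j]\le2s^p. \tag{2}$$

Hence, under `GEOMETRY`,

$$N\sum_jR_j^p\,t_j\le202\,\theta^{-p}\,\mathrm{OPT}_P(k). \tag{3}$$

The close points occupy at most $K$ cells, so Theorem 3.1 applies with $t=t_j$.

> **Event `CELLS` (over Step 2):** the conclusions of Theorem 3.1 hold at every scale.

Given `GEOMETRY`, this event has probability at least $0.99$. We continue assuming that both events occur. Call a cell *clean* if at least $5/6$ of its mass is close at its scale.

**Claim 4.2.** *If $z$ is a clean listed cell of scale $j$, then every close point $x'$ in $z$ satisfies $\|x'-y_{j,z}\|\le20R_j$.*

*Proof.* Let $x$ be any close point in $z$. Then $\|Gc(x)-Gc(x')\|\le3R_j$, so $\|c(x)-c(x')\|\le6R_j$ and $\|x-x'\|\le8R_j$.

Let $y$ be the anchor before projection, and fix a coordinate $l$. At least a $1/3$ fraction of the cell has $|x_l-x'_l|\ge|y_l-x'_l|$. Hence at least a $1/6$ fraction has this property and is close. Summing over $l$ gives

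$$\|y-x'\|^2\le6\,\mathbb E\big[\|x-x'\|^2\,\mathbb 1[x\text{ is close}]\;\big|\;x\in z\big]\le384R_j^2.$$

Projecting $y$ onto $\mathcal B$ does not increase this distance. ∎

Let $P'$ be obtained from $P$ by moving every point to its nearest neighbor in $Y$. The next claim shows that both $P$ and $P'$ fit the outputs well.

**Claim 4.3.** *Both $\Phi(P)$ and $\Phi(P')$ are at most $\Delta$, for some $\Delta=O(\theta^{-p})\cdot\mathrm{OPT}_P(k)+\tilde O(k^a\Gamma_r)$.*

*Proof.* At scale $j$, consider the clean cells with $\hat\mu_j(z)\ge\mu_j(z)/4$, where $\mu_j$ is the true mass. Let each close point in such a cell send all of its mass to that cell. By Claim 4.2, this is a flow for $P$. Each sending point moves by at most $20R_j$ when we pass to $P'$, so it also gives a flow for $P'$.

The unclean cells, together with the non-close points in clean cells, have mass at most $6t_j$. Also, $\Gamma_r(K)\le(K/k)^2\Gamma_r=\tilde O(k^a\Gamma_r)$, and using only $\lfloor n/(J+1)\rfloor$ users costs a logarithmic factor in this term. By Item 3 of Theorem 3.1, the unsent mass is therefore at most $O(t_j)+\tilde O(k^a\Gamma_r)/N$.

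By Item 1, the unfilled weight is at most $\sum_z(\mu_j(z)-F(z))$, which equals the unsent mass. Multiply by $NR_j^p$, sum over $j$, and use (3). ∎

Next, any two distributions that fit the outputs have similar costs.

**Claim 4.4.** *For all finitely supported distributions $B,B'$ on $\mathcal B$ and every nonempty $D\subseteq\mathcal B$,*

$$\mathrm{cost}_B(D)\le O\big(\mathrm{cost}_{B'}(D)+\Phi(B)+\Phi(B')+1\big).$$

*Proof.* Fix $j$, and let $Z$ be the set of listed cells with $\mathrm{dist}(y_{j,z},D)>41R_j$. A point farther than $81R_j$ from $D$ can send flow only to $Z$. A point that sends flow to $Z$ is farther than $R_j$ from $D$. Taking optimal flows for $B$ and $B'$, we get

$$\Pr_{B}[\mathrm{dist}(x,D)>81R_j]\le\mathrm{def}_j(B)+4\hat\mu_j(Z),$$

$$\hat\mu_j(Z)\le\mathrm{def}_j(B')+\Pr_{B'}[\mathrm{dist}(x,D)>R_j].$$

Every $s\in[0,2]$ satisfies $s^p\le(81R_J)^p+162^p\sum_jR_j^p\,\mathbb 1[s>81R_j]$. Combine the two inequalities, multiply by $NR_j^p$, sum over $j$, and apply (2). ∎

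**Theorem 4.5.** *Let $r\ge1$ and $a\in(0,1]$. `PooledCenters` is user-level $\varepsilon$-LDP, uses at most $r$ rounds, and runs in polynomial time. If $n\ge k^{1+a}d\cdot\mathrm{polylog}(Nkd)/\varepsilon^2$, then for every population $P$, with probability at least $0.95$, its output $C$ satisfies*

$$\mathrm{cost}_P(C)\le O(a^{-3p/2})\cdot\mathrm{OPT}_P(k)+\tilde O(k^a\,\Gamma_r).$$

*In particular, $1+\lceil\log_2(1/a)\rceil$ rounds give additive error $\tilde O(k^{2a}\,\Gamma_\infty)$.*

*Proof.* Each user takes part in one execution of `HeavyCells`, which gives privacy. Since $P'$ is supported on $Y$, we have $\Phi(\hat B)\le\Phi(P')\le\Delta$. Applying Claim 4.4 twice,

$$\mathrm{cost}_P(C)\le O\big(\mathrm{cost}_{\hat B}(C)+\Delta\big)\le O\big(\mathrm{cost}_{\hat B}(C^*)+\Delta\big)\le O\big(\mathrm{OPT}_P(k)+\Delta\big).$$

The last statement follows from (1). ∎

**Remark 4.6.** The same guarantee holds, with probability $0.9$, for the database $S$ of all $N$ sampled points. Apply the multiplicative Chernoff bound over a $1/N$-net of $\mathcal B^k$. With probability $0.99$, for all $C\in\mathcal B^k$, each of $\sum_{x\in S}\mathrm{dist}(x,C)^p$ and $\mathrm{cost}_P(C)$ is at most twice the other plus $O(kd\log N)=\tilde O(\Gamma_\infty)$.

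## 5. Lower Bounds on the Additive Error

In this section $d\ge64\ln k$. A protocol *has additive error $\tau$* if, for some finite $\gamma$ and every $P$, it outputs at most $k$ centers of cost at most $\gamma\,\mathrm{OPT}_P(k)+\tau$ with probability at least $1/2$.

### 5.1 Information in a Transcript

The probability of a (partial) transcript $\pi$ on inputs $X_1,\dots,X_n$ has the form $\ell_0(\pi)\prod_u\ell_u(\pi,X_u)$. Let $\mathbf 0$ be the input consisting of $m$ copies of the origin, and put

$$f_{u,\pi}(X)=\ell_u(\pi,X)/\ell_u(\pi,\mathbf 0).$$

By privacy, $f_{u,\pi}$ takes values in $[e^{-\varepsilon},e^\varepsilon]$. Write $\mathbb E_Pf$ for the expectation over $X\sim P^m$, and $\Pi_P$ for the law of the transcript under $P$.

**Lemma 5.1.** *Let $P,Q$ be populations.*

*(a) $\mathrm{KL}(\Pi_P\|\Pi_Q)\le O(1)\sum_u\mathbb E_{\pi\sim\Pi_P}\big(\mathbb E_Pf_{u,\pi}-\mathbb E_Qf_{u,\pi}\big)^2$.*

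*(b) Fix the transcript $\pi$ of the first $j-1$ rounds. Let $\nu_u$ be the conditional law of the next message $y$ of user $u$ on input $\mathbf 0$, and let $f_{u,\pi,y}$ be her function after sending $y$. The KL divergence between the conditional laws of round $j$ under $P$ and under $Q$ is at most*

$$O(1)\sum_u\mathbb E_{y\sim\nu_u}\big(\mathbb E_Pf_{u,\pi,y}-\mathbb E_Qf_{u,\pi,y}\big)^2.$$

*Proof.* (a) Let $\Lambda_u=\mathbb E_Qf_{u,\pi}/\mathbb E_Pf_{u,\pi}$. The divergence equals $\sum_u\mathbb E_{\Pi_P}[-\ln\Lambda_u]$. We have $\mathbb E_{\Pi_P}\Lambda_u=1$, because $\Pi_P(\pi)\Lambda_u$ is the probability of $\pi$ when user $u$ alone samples from $Q$. Now use $-\ln\Lambda\le(1-\Lambda)+(1-\Lambda)^2/\Lambda$.

(b) Given $\pi$, the users' next messages are independent. Fix $u$, let $a_y=\mathbb E_Pf_{u,\pi,y}$ and $b_y=\mathbb E_Qf_{u,\pi,y}$, and let $\bar a,\bar b$ be their means under $\nu_u$. The two laws of her message are $\nu_u(y)a_y/\bar a$ and $\nu_u(y)b_y/\bar b$, and $a_y,b_y,\bar a,\bar b\in[1/e,e]$. So their $\chi^2$-divergence, which bounds the KL divergence, is $O\big(\mathbb E(a_y-b_y)^2+(\bar a-\bar b)^2\big)$. By Jensen's inequality the second term is at most the first. ∎

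### 5.2 The Hard Populations

Let $M=k-1$. Draw *atoms* $v_1,\dots,v_M$ independently and uniformly from $\{\pm1/\sqrt d\}^d$. Given *rates* $q_i\ge0$ with $\sum_iq_i\le m$, the population $P_q$ puts mass proportional to $q_i$ on $v_i$ and proportional to $m$ on the origin. Its optimal cost is $0$.

An atom is *served* if an output center lies within distance $1/2$ of it. An unserved atom $i$ contributes at least $nq_i/8$ to the cost.

If $c$ serves $v$, then $\langle v,c/\|c\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality, an atom that is independent of the output is served with probability at most $ke^{-3d/8}\le e^{-d/4}$. We combine this with the standard inequality $\mathbb P[E]\ln(1/\mathbb Q[E])\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2$, in the form

$$\mathbb Q[E]\le e^{-d/4}\ \text{ and }\ \mathrm{KL}(\mathbb P\|\mathbb Q)\le d/1000\quad\Longrightarrow\quad\mathbb P[E]\le0.07. \tag{4}$$

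We generate a user's input as follows. Run independent Poisson processes, with rate $q_i$ for atom $i$ and rate $m$ for the origin. The labels of the first $m$ arrivals are independent samples from $P_q$.

Let $T$ be the time of the $m$-th arrival of the origin. Then $\mathbb ET=1$ and $\mathbb Ee^{T/2}=(1-\frac1{2m})^{-m}\le2$. Let $Z_i$ count the arrivals of atom $i$ up to time $T$. Given $T$, the counts $Z_i$ are independent Poisson variables with means $q_iT$. Given $T$ and all the counts, the law of the input does not depend on $q$.

Fix the atoms and a function $f$ of the input. Then $g_i(T,s)=\mathbb E[f\mid T,Z_i=s]$ does not depend on $q_i$. Define

$$V_i(f,q)=\mathbb E_T\,\mathrm{Var}\big(g_i(T,Z_i)\mid T\big).$$

Write $q[i\to\alpha]$ for $q$ with its $i$-th entry replaced by $\alpha$, and abbreviate $\mathbb E_{P_q}$ and $\Pi_{P_q}$ to $\mathbb E_q$ and $\Pi_q$. The next lemma says that a private message has a fixed budget to divide among the atoms.

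**Lemma 5.2.** *Let $f$ take values in $[e^{-\varepsilon},e^\varepsilon]$.*

*(a) $\sum_iV_i(f,q)\le2\varepsilon^2$.*

*(b) If $0<\alpha\le q_i\le1/4$, then*

$$\big(\mathbb E_{q[i\to\alpha]}f-\mathbb E_{q[i\to0]}f\big)^2\le O(\alpha^2)\cdot\min\big\{\varepsilon^2,\ V_i(f,q)/q_i\big\}.$$

*Proof.* (a) Condition on $T$. The mean-zero functions of $Z_i$ form mutually orthogonal subspaces for different $i$. The projection of $f$ onto the $i$-th subspace is $g_i(T,Z_i)-\mathbb E[f\mid T]$. Bessel's inequality gives $\sum_iV_i\le\mathrm{Var}f\le2\varepsilon^2$.

(b) At rate $\alpha$ we have $\Pr[Z_i\ge1]\le\alpha$, which gives the first bound. For the second, let $\mathsf p_\lambda$ be the Poisson law with mean $\lambda$. The difference of expectations is

$$\mathbb E_T\sum_s\big(\mathsf p_{\alpha T}(s)-\mathsf p_0(s)\big)\big(g_i(T,s)-\mathbb E_q[f\mid T]\big).$$

By Cauchy–Schwarz, its square is at most $V_i(f,q)\cdot\mathbb E\chi(T)$, where

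$$\chi(T)=\sum_s\frac{(\mathsf p_{\alpha T}(s)-\mathsf p_0(s))^2}{\mathsf p_{q_iT}(s)}=e^{q_iT}\Big[(1-e^{-\alpha T})^2+e^{-2\alpha T}\big(e^{\alpha^2T/q_i}-1\big)\Big].$$

Using $e^x-1\le xe^x$ and $\alpha\le q_i\le1/4$, we get $\chi(T)\le\frac{\alpha^2}{q_i}(T^2+T)e^{T/4}$. Its expectation is $O(\alpha^2/q_i)$. ∎

### 5.3 Any Number of Rounds

**Theorem 5.3.** *Every user-level $\varepsilon$-LDP protocol has additive error $\Omega(\min\{N,\Gamma_\infty\})$. There is a constant $c>0$ such that the error is $\Omega(N)$ whenever $n\le ckd/\varepsilon^2$.*

*Proof.* Give all atoms the same rate $\alpha$, and let $I$ be a uniformly random index. In each case below we show that $v_I$ is served with probability at most $0.07$. By Markov's inequality, at least half of the atoms are then unserved with probability at least $0.86$. So $\tau\ge Mn\alpha/16$.

**Case (a): $n\le ckd/\varepsilon^2$.** Take $\alpha=m/M$. Apply Lemma 5.1(a) with $Q$ concentrated at the origin. It shows that the mutual information between the atoms and the transcript is $O(n\varepsilon^2)$, which is at most $Md/1000$ for small $c$. The atoms are independent, so the mutual information between one atom and the transcript is at most $d/1000$ on average. Now apply (4), where $\mathbb Q$ resamples $v_I$ independently of the transcript. We get $\tau\ge N/16$.

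**Case (b): $n>ckd/\varepsilon^2$.** Take $\alpha=\min\{1/4,\ m/k,\ c'\Gamma_\infty/(nk)\}$ for a small constant $c'$. Then $\alpha\le2c'\max\{kd/(n\varepsilon^2),\sqrt{d/n}/\varepsilon\}$. For every choice of atoms, Lemmas 5.1(a) and 5.2 give

$$\sum_i\mathrm{KL}\big(\Pi_q\,\|\,\Pi_{q[i\to0]}\big)\le O(n\varepsilon^2)\cdot\min\{\alpha,M\alpha^2\}\le Md/1000.$$

Under the rates $q[I\to0]$, the atom $v_I$ is independent of the transcript, so (4) applies. We get $\tau=\Omega(\min\{nk,N,\Gamma_\infty\})$, and in this case $nk=\Omega(\Gamma_\infty)$. ∎

### 5.4 A Bounded Number of Rounds

We now use atoms of $r+1$ different rates. At the start of round $j$, the protocol cannot distinguish an atom of the $(j-1)$-th rate from a lighter one. So it cannot spend more of its budget on the lighter atom.

**Theorem 5.4.** *Every $r$-round user-level $\varepsilon$-LDP protocol has additive error $\Omega(\min\{N,\Gamma_r\}/r^6)$.*

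*Proof.* By Theorem 5.3 we may assume $\sqrt dH_r>13\,\Gamma_\infty$. Then (1) gives $k>13^{2^r}$, so $h:=M/(r+1)\ge80$. Also $H_r\ge\sqrt d\,k^2/\varepsilon^2$, and the recurrence gives $H_0\ge\dots\ge H_{r-1}\ge\sqrt dH_r$.

**The population.** Let $\zeta=1/(100r)$, and let $\rho=c''/r^5$ for a small constant $c''$. Put $d_j=1$ for $j<r$ and $d_r=d$. For $0\le j\le r$, let $\alpha_j=\rho\sqrt{d_j}\,H_j/(nk)$. Then $1/4\ge\alpha_0\ge\dots\ge\alpha_r$ and $M\alpha_0\le m$. Moreover,

$$\frac{\alpha_j^2}{\alpha_{j-1}}=\frac{\rho\,k\,d_j}{n\varepsilon^2}\qquad(1\le j\le r). \tag{5}$$

Give each atom an independent uniform *type* $l\in\{0,\dots,r\}$ and the rate $\alpha_l$. Pick a uniformly random index $I$. Let $\mathbb P_l$ be this experiment conditioned on $I$ having type $l$. Let $\mathbb P_\bot$ be the same experiment with $q_I=0$.

**Alarms.** Let $\pi$ be the transcript of the first $j-1$ rounds. In the notation of Lemma 5.1(b), define the budget of atom $i$ in round $j$ as

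$$A_{i,j}=\sum_u\mathbb E_{y\sim\nu_u}\,V_i\big(f_{u,\pi,y},\ q[i\to\alpha_{j-1}]\big).$$

This is a function of $\pi$, the atoms, and the rates *other than* $q_i$. By Lemma 5.2(a), its sum over the atoms of type $j-1$ is always at most $2n\varepsilon^2$. Hence $\mathbb E_{\mathbb P_{j-1}}[A_{I,j}]\le2n\varepsilon^2/h$.

Say that round $j$ *raises an alarm* if $A_{I,j}>2n\varepsilon^2/(h\zeta)$. By Markov's inequality,

$$\mathbb P_{j-1}[\text{round }j\text{ raises an alarm}]\le\zeta. \tag{6}$$

Let $W_j$ consist of $I$, all atoms, the types of the other atoms, the public coins, and the first $j$ rounds, cut off just before the first round that raises an alarm. The variable $W_{j-1}$ determines whether the first alarm is raised in round $j$.

**Indistinguishability.** Let $j\le l$, and suppose that no alarm is raised in rounds $1,\dots,j$. By Lemma 5.1(b), Lemma 5.2(b) and (5), the conditional divergence of round $j$ between $\mathbb P_l$ and $\mathbb P_\bot$ is at most

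$$O\Big(\frac{\alpha_l^2}{\alpha_{j-1}}\Big)\cdot A_{I,j}\le O\Big(\frac{\rho kd_j}{h\zeta}\Big)\le\frac{\zeta^2d_j}{r},$$

provided that $c''$ is small enough. The variable $W_0$ has the same law in all the experiments. The chain rule and Pinsker's inequality now give two facts.

(i) If $j\le l$ and $j<r$, the laws of $W_j$ under $\mathbb P_l$ and $\mathbb P_\bot$ are within total variation distance $\zeta$.

(ii) The KL divergence between the laws of $W_r$ under $\mathbb P_r$ and $\mathbb P_\bot$ is at most $\zeta^2d\le d/1000$.

By (6) and (i), under $\mathbb P_\bot$ the first alarm is raised in round $j$ with probability at most $2\zeta$. Sum over $j$ and apply (i) to $W_{r-1}$. This gives $\mathbb P_r[\text{some alarm}]\le(2r+1)\zeta\le0.03$.

The event "no alarm is raised and $v_I$ is served" is determined by $W_r$. Under $\mathbb P_\bot$ the output is independent of $v_I$, so this event has probability at most $e^{-d/4}$. By (ii) and (4), it has probability at most $0.07$ under $\mathbb P_r$. Therefore $\mathbb P_r[v_I\text{ is served}]\le0.1$.

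**The cost.** The expected number of served atoms of type $r$ is at most $h/10$. So with probability at least $0.8$ there are fewer than $h/2$ of them. By Chebyshev's inequality, there are at least $3h/4$ atoms of type $r$ with probability at least $1-16/h\ge0.8$. Hence, with probability at least $0.6$, the cost is at least

$$\frac h4\cdot\frac{n\alpha_r}{8}=\Omega\big(\sqrt d\,H_r/r^6\big)=\Omega(\Gamma_r/r^6),$$

while the optimal cost is $0$. ∎

## Appendix A. Proof of Theorem 3.1

### A.1 Algorithm `HeavyCells`

Put $d_i=1$ for $i<r$ and $d_r=d$. Let $\lambda=\mathrm{poly}(L)/\varepsilon$ be large enough, as specified below.

> **Algorithm `HeavyCells`**
>
> Set $\hat\mu_0\equiv0$. In round $i=1,\dots,r$, run $3L$ independent *experiments* for each pair of powers of two $\phi\in(1/N,2]$ and $b\in[1,n]$. There are $Q=O(L^4)$ experiments in total, and each has its own $\lfloor n/Q\rfloor$ users. An experiment proceeds as follows.
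>
> 1. Let $s=\min\{m,\lceil1/(2\phi)\rceil\}$ and $\eta=\lambda\sqrt{bd_i/n}$. Draw a pairwise independent hash function $h:U\to[b]$. Stop if $\eta>1$.
> 2. Call $z$ *muted* if $\hat\mu_{i-1}(z)\ge\phi$. Split the users evenly into $b$ groups. Among her first $s$ points, a user in group $g$ selects the first one whose cell is unmuted and hashed to $g$. If there is none, she selects $\bot$.
> 3. Let $\psi(z)$ be the probability that a user in group $h(z)$ selects a point of $z$. Let $\psi(z;l,\xi)$ be the probability that she selects a point $x$ of $z$ with $x_l\le\xi$. Compute private estimates $\hat\psi(z)$. If $i=r$, also compute $\hat\psi(z;l,\xi)$ for all coordinates $l$ and grid values $\xi$.
> 4. *Report* every $z$ with $\hat\psi(z)\ge10\eta$, with the value $(\hat\psi(z)-\eta)/s$. If $i=r$, attach the point $y$ given by $y_l=\min\{\xi:\hat\psi(z;l,\xi)\ge\hat\psi(z)/2\}$, or $y_l=1$ if there is no such $\xi$.
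>
> Let $\hat\mu_i(z)$ be the largest value reported for $z$ in round $i$, or $0$ if there is none. Output $\hat\mu=\hat\mu_r$, with one attached point for each listed cell.

For $i<r$, Step 3 is one application of Theorem 2.2 in each group. For $i=r$, build a dyadic tree with $D=O(L)$ levels over the $2Nd+1$ grid values, and split each group into $1+dD$ subgroups. One subgroup estimates $\psi(z)$. Each of the others handles one coordinate $l$ and one level, and applies Theorem 2.2 to the pairs (cell of $x$, dyadic interval containing $x_l$). Every $\psi(z;l,\xi)$ is a sum of at most $D$ of these frequencies.

Each user sends at most one message, produced by an $\varepsilon$-private randomizer from an item that she computes locally. This proves privacy. All lists have polynomial length, which gives the running time.

### A.2 Utility Analysis

> **Event `ESTIMATES`:** in every experiment, all estimates of Step 3 have error at most $\eta$.

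Every experiment uses fresh users, so within each group the selections are independent and identically distributed given the past and the hash function. There are at most $n$ histograms, and we run each with failure probability $\beta/(2n)$. For large enough $\lambda=\mathrm{poly}(L)/\varepsilon$, the condition $\eta\le1$ makes all subgroups nonempty, and the errors are $O\big(DL\sqrt{Qbd_iD/n}/\varepsilon\big)\le\eta$. So `ESTIMATES` has probability at least $1-\beta/2$.

Let $z$ be unmuted, and let $\nu$ be the total mass of the unmuted cells hashed to $h(z)$. A point $x$ of $z$ is selected with probability $P(x)\sum_{j=0}^{s-1}(1-\nu)^j$. Hence a selected point of $z$ is distributed as $P$ conditioned on $z$. Moreover,

$$\psi(z)\le s\mu(z),\qquad\text{and}\qquad\psi(z)\ge s\mu(z)/2\ \text{ if }(s-1)\nu\le1. \tag{7}$$

For muted cells, $\psi(z)=0$.

**Claim A.1.** *Under `ESTIMATES`, Items 1 and 2 of Theorem 3.1 hold.*

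*Proof.* A reported value is at most $\psi(z)/s\le\mu(z)$, which gives Item 1.

A reported cell has $\psi(z)\ge9\eta$. The minimum defining $y_l$ exists, because $\hat\psi(z;l,1)\ge\hat\psi(z)-2\eta$. We have $\psi(z;l,y_l)\ge\psi(z)/2-3\eta/2\ge\psi(z)/3$. For every grid value $\xi<y_l$ we have $\psi(z;l,\xi)\le\psi(z)/2+3\eta/2\le2\psi(z)/3$. So $y$ is an anchor. ∎

We now choose a suitable experiment for each round $i$ and each cell $z$ with $\mu(z)\ge1/N$. Let $\phi$ be the smallest power of two that exceeds $\mu(z)$. It determines $s$ and the muted cells. Put

$$V=\sum_{z'\ne z\text{ unmuted}}\min\{1,2s\mu(z')\},$$

and let $b$ be the smallest power of two that is at least $\max\{1,2V\}$. These quantities are fixed before the hash functions of round $i$ are used.

> **Event `HASHING`:** for every such $i$ and $z$ with $b\le n$, in some experiment with parameters $(\phi,b)$, the other unmuted cells hashed to $h(z)$ have total mass at most $1/(2s)$.

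If that mass exceeds $1/(2s)$, then the terms of $V$ that collide with $z$ sum to at least $1$. Their expected sum is $V/b\le1/2$, so each experiment succeeds with probability at least $1/2$. By a union bound, `HASHING` fails with probability at most $rN2^{-3L}\le\beta/2$.

Assume that both events occur. Call $\hat\mu_i$ *$w$-accurate* if $\hat\mu_i(z)\ge\mu(z)/4$ whenever $\mu(z)\ge w$. Trivially, $\hat\mu_0$ is $2$-accurate.

**Claim A.2.** *Let $\sigma=\lambda\sqrt{d_i/n}$ and $C_1=10^5$. Suppose that $\hat\mu_{i-1}$ is $w$-accurate, and put $\omega=\min\{m,K,mKw\}$. Then $\hat\mu_i$ is $w'$-accurate for*

$$w'=\frac tK+\frac{C_1}{m}\Big(\sigma^2K+\sigma\sqrt{1+\omega}\Big).$$

*Proof.* Fix $z$ with $\mu:=\mu(z)\ge w'$. Then $\mu\ge1/N$, and we take $\phi,s,V,b$ as above. The proof of Claim A.1 gives $\hat\mu_{i-1}(z)\le\mu<\phi$, so $z$ is unmuted. Every unmuted cell $z'$ has either $\mu(z')<w$ or $\mu(z')\le4\hat\mu_{i-1}(z')<4\phi\le8\mu$.

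Let $Z^*$ be the set of at most $K$ cells from the theorem. We split $V$ into three parts.

- Cells outside $Z^*$ contribute at most $2st\le2Ks\mu$.
- Cells in $Z^*$ of mass below $8\mu$ contribute at most $16Ks\mu$.
- Cells in $Z^*$ of mass below $w$ contribute at most $\min\{K,2m,2mKw\}\le2\omega$.

Therefore $b\le1+4V\le1+8\omega+72Ks\mu$. Next,

$$s\mu\ge\min\{m\mu,1/4\}\ge C_1\big(\sigma^2K+\sigma\sqrt{1+\omega}\big).$$

For $m\mu$, the last inequality follows from $\mu\ge w'$. For $1/4$, it holds because $\omega\le K$ and the assumption on $n$ makes $\sigma^2K$ a small enough constant. Combining the bounds on $b$ and $s\mu$ gives $484\,\sigma^2b\le(s\mu)^2$, that is, $\eta\le s\mu/22$.

We have $(s-1)\mu\le1/2$, so $\eta\le1$ and $b\le n$. Thus the experiment provided by `HASHING` is carried out, and it has $(s-1)\nu\le1$. By (7), $\psi(z)\ge s\mu/2\ge11\eta$. So $z$ is reported, with value at least $(\psi(z)-2\eta)/s\ge\mu/4$. ∎

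It remains to solve the recurrence. Let $w_0=2,w_1,\dots,w_r$ be the values given by Claim A.2. Put

$$T_i=NKw_i,\qquad\kappa=\lambda^2K^2,\qquad\bar H_0=n\min\{m,K\},\qquad\bar H_i=\sqrt{\kappa\bar H_{i-1}}.$$

In this notation the claim reads

$$T_i=Nt+C_1\Big(d_i\kappa+\sqrt{d_i\kappa\,\big(n+\min\{\bar H_0,T_{i-1}\}\big)}\Big).$$

Let $A=Nt+n+\kappa$. We show by induction that $n+\min\{\bar H_0,T_i\}\le9C_1^2(A+\bar H_i)$ for $i<r$. This is clear for $i=0$. For $0<i<r$, using $\sqrt{\kappa A}\le A$,

$$n+T_i\le(1+C_1)A+3C_1^2\sqrt{\kappa(A+\bar H_{i-1})}\le9C_1^2(A+\bar H_i).$$

For the last round we use $\sqrt{d\kappa\cdot Nt}\le d\kappa+Nt$ and obtain

$$T_r=O\big(Nt+d\kappa+\sqrt{d\kappa n}+\sqrt d\,\bar H_r\big)=O(Nt)+\mathrm{poly}(L)\cdot\Gamma_r(K).$$

Every cell with $\hat\mu(z)<\mu(z)/4$ has mass below $w_r$. So these cells have total mass at most $t+Kw_r=t+T_r/N$. This proves Item 3 and completes the proof of Theorem 3.1. ∎
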